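# AUDITING WHAT IS VERIFIED: THE COST OF TESTING LOSSLESSNESS IN MULTI-PATH SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-path speculative decoding promises to preserve the target distribution, but published verifiers do not always keep this promise. We ask how many runs of a verifier are needed to check it on a given pair of models. With $K$ draft paths of length $L$ over $V$ tokens, decoding logs can hide a total variation bias of $1/4$ for exponentially many runs. We show that an auditor who chooses the drafts needs only $\Theta(KL\sqrt V/\varepsilon^2)$ runs to detect bias $\varepsilon$. The upper and lower bounds match up to an absolute constant once $V$ exceeds a fixed polynomial in $KL/\varepsilon$, and the upper bound holds for every $V$ up to logarithmic factors. The audit *plants* a prefix among the drafts, which turns its retained mass into the success probability of a coin. If the verifier exposes the law of its correction token, as select-then-verify methods do, planting yields a count that follows a prescribed Poisson law exactly when the verifier is lossless. The bias can then be estimated with $\tilde O(KL/\varepsilon^2)$ runs, whatever the vocabulary and the models.

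## 1 INTRODUCTION

Speculative decoding lets a small model guess several tokens and uses one pass of the target model to decide how many to keep (Leviathan et al., 2023; Chen et al., 2023). Its appeal rests on losslessness. Speed comparisons mean little without this constraint, because a verifier can gain speed by keeping tokens that it should have rejected.

The constraint has become harder to check as verifiers have improved. Block Verification (BV) couples the decisions along a whole path (Sun et al., 2025). GBV (Thomas et al., 2026) and Sequential Martingale Selection (SMS; Anonymous, 2027) first select one of $K$ paths, so they also rely on computing the distribution that the selector induces. The SMS paper documents two lapses in earlier work. Enumeration on a two-token vocabulary shows that the published SpecTr-GBV rule (Lin et al., 2026) is biased. The released code of HSD (Zhou et al., 2026) departs from its theory and accepts more tokens than BV, with almost no change in task accuracy. Enumeration does not scale, and accuracy does not measure bias. *How many times must one run a verifier to tell whether it is lossless on the models actually in use?*

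Three questions arise. *First, what should an audit check?* There are exponentially many outputs, and no single one need look wrong. *Second, which quantities can be measured?* Losslessness constrains only an average over random drafts, and prompting with a prefix starts a new round instead of conditioning the old one. *Third, how many calls are needed?* An auditor controls all $KL$ draft positions and might hope to test many of them at once.

**Contributions.** We answer these questions using the retained mass of the SMS paper.

First, we show that logs can be uninformative for $V^{L/2}/(2K)$ runs, even against a simple miswiring of SMS. We then bound the bias of any verifier by two local violations of a balance law for retained mass.

Second, we measure retained mass by planting. For verifiers with exposed corrections, this gives an exact Poisson characterization of losslessness, a test with $O(KL/\varepsilon^2)$ calls, and a bias estimator that costs only logarithmically more.

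Third, for arbitrary black-box verifiers and large vocabularies, we prove that the optimal number of calls is $\Theta(KL\sqrt V/\varepsilon^2)$. The lower bound holds against all adaptive auditors.

## 2 RELATED WORK

**Checking Speculative Decoders.** Existing checks include enumeration on toy models (Anonymous, 2027), token-frequency tests (Chordiya, 2026), and tests of logit-processor contracts in serving engines (Ding et al., 2026). We know of no earlier test that detects every biased verifier in polynomially many calls. The general guarantees available are exponential. Enumeration visits $V^{KL}$ inputs, and optimal identity testing on the outputs takes $\Theta(V^{(L+1)/2}/\varepsilon^2)$ samples (Paninski, 2008; Valiant & Valiant, 2017).

**Testing with Conditional Samples.** Conditional sampling makes high-dimensional testing tractable (Blanca et al., 2022; Adar et al., 2024), and it has been used to test samplers (Meel et al., 2020; Bhattacharyya et al., 2023). Price et al. (2026) estimate distances between autoregressive models from prefix queries. These are the closest results, but a verifier does not come with such an oracle. Our bound for general $V$ simulates one and then follows the strategy of Adar et al. Our sharp bound uses a different test, based on the fact that each call emits a single correction token.

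**Planting.** Fixing one candidate and resampling the others is the device behind conditional particle methods (Andrieu et al., 2010). Cusumano-Towner & Mansinghka (2017) use it to estimate the output densities of inference algorithms from their internal weights. We apply it to prefixes, and observe only outputs.

## 3 PRELIMINARIES

**Setup and notation.** Fix a context and a vocabulary $\mathcal V$ of size $V$. Let $p$ and $q$ be the autoregressive target and draft models. We write $u\succeq s$ if $s$ is a prefix of $u$. Throughout, $0<\varepsilon\le1/8$, and all implied constants are absolute.

A *verifier* $\Phi$ is any randomized map from $K$ paths in $\mathcal V^L$ to a pair $(S,Z)$. The *retained prefix* $S$ is a possibly empty prefix of one of the paths, and $Z\in\mathcal V$ is the *correction token*, or the bonus token when $|S|=L$. A call is *natural* if its paths are i.i.d. from $q$. Let $P$ be the law of the string $SZ$ from a natural call, completed to length $L+1$ by sampling from $p$. Define

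$$\operatorname{bias}(\Phi):=\mathrm{TV}(P,p).$$

The verifier is *lossless* if its bias is zero, as in Sun et al. (2025) and Thomas et al. (2026).

**Retained mass.** For a natural call, put

$$\mu(s):=\Pr(S\succeq s),\qquad e(s):=\Pr(S=s),\qquad \nu(sx):=\Pr(S=s,Z=x)=e(s)\rho_s(x).$$

Here $\mu$ is the retained mass of Anonymous (2027), and it vanishes at length $L+1$. We call $e$ the *exit mass* and $\rho_s$ the *correction law*. When $e(s)=0$, $\rho_s$ is an arbitrary distribution.

**Audits.** An auditor can evaluate $p$ and $q$, and calls $\Phi$ on adaptively chosen paths. Each call uses fresh randomness. The auditor must accept every lossless verifier and reject every verifier of bias at least $\varepsilon$, each with probability at least $2/3$. Let $\mathsf Q(K,L,V,\varepsilon)$ be the least number of calls that suffices for every pair $(p,q)$. One call costs one decoding round.

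## 4 RETAINED FLOW: WHAT SHOULD AN AUDIT CHECK?

### 4.1 LOGS DO NOT REVEAL BIAS

The obvious audit records the drafts and outputs of ordinary decoding. It can miss a large error.

**Proposition 1 (Logs Hide Bias).** *Let $K\ge2$ divide $V$, and let $p$ and $q$ be uniform. An auditor restricted to natural calls needs at least $V^{L/2}/(2K)$ of them to distinguish lossless verifiers from those of bias at least $1/4$.*

The proof is in Appendix A.1. The lossless verifier there is SMS-LP1, the algorithm of the SMS paper. The biased one uses valid SMS gates, but passes $q$ to BV in place of the induced proposal.

### 4.2 LOSSLESSNESS AS A LOCAL BALANCE

Of the mass retained at $s$, the target sends a fraction $p(x\mid s)$ to the child $sx$. Whatever is not retained there is owed as a correction:

$$\nu^\star(sx):=\mu(s)p(x\mid s)-\mu(sx),\qquad \sum\nolimits_x\nu^\star(sx)=e(s).\tag{1}$$

When $e(s)>0$, let $\sigma_s(x):=\nu^\star(sx)/e(s)$. This vector sums to one but may have negative entries. Define

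$$U:=\sum_{s,x}[-\nu^\star(sx)]_+,\qquad \xi(s):=\min\{1,\tfrac12\|\rho_s-\sigma_s\|_1\}.$$

The *overdraft* $U$ is mass retained beyond what the target allows. The *correction error* $\xi(s)$ compares the corrections made at $s$ with those owed.

**Proposition 2 (Local Balance).** *A verifier is lossless if and only if $\nu=\nu^\star$, in which case $U=0$ and $\xi\equiv0$. For every verifier,*

$$\operatorname{bias}(\Phi)\le U+\mathbb E\,\xi(S).\tag{2}$$

The proof is in Appendix A.2. The equivalence restates the node-budget identity of Thomas et al. (2026). Eq. (2) adds that, once overdraft is ruled out, corrections need to be examined only where natural calls exit.

## 5 PLANTING: WHICH QUANTITIES CAN BE MEASURED?

### 5.1 RETAINED MASS AS A COIN

The masses in Eq. (1) can be exponentially small. The SMS density $B_s=\mu(s)/q(s)$ lies in $[0,K]$, however, and the following experiment measures it. For $q(s)>0$, the procedure $\mathrm{Plant}(s)$ has three steps.

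1. Choose one of the $K$ positions uniformly. Draw its path from $q$ conditioned on extending $s$, and draw the other paths independently from $q$.
2. Call $\Phi$. Let $N_s$ be the number of paths that extend $s$.
3. If $S\succeq s$, return $(S,Z)$ with probability $1/N_s$. In all other cases, fail.

We say that the planting *exits* if it returns a pair with $S=s$.

**Lemma 3 (Planting Identity).** *For every $u\succeq s$, $\mathrm{Plant}(s)$ returns $(u,x)$ with probability $\nu(ux)/(Kq(s))$. Its success and exit probabilities are therefore*

$$b_s=\frac{\mu(s)}{Kq(s)}=\frac{B_s}{K},\qquad \lambda_s=\frac{e(s)}{Kq(s)}.$$

*Given an exit, the token has law $\rho_s$. For the prefix $S$ of a natural call, $\mathbb E[1/\lambda_S]\le K(L+1)$.*

The proof is in Appendix B.1. Thus a fresh correction at a natural exit costs at most $K(L+1)$ calls on average, however unlikely the prefix is. The owed mass is also measurable, since

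$$\nu^\star(sx)=Kq(s)\big(b_s\,p(x\mid s)-b_{sx}\,q(x\mid s)\big).\tag{3}$$

Here we set $q(\cdot\mid s)=0$ at depth $L$, and $b_{sx}=0$ whenever $q(x\mid s)=0$.

### 5.2 EXPOSED CORRECTIONS GIVE AN EXACT POISSON LAW

A verifier has *exposed corrections* if the auditor can evaluate $\rho_s$. This holds whenever the correction is drawn from a vector that the code computes from $s$ and the models. BV, HSD, GBV and SMS-LP1 have this form. They keep it when their acceptance probabilities are wrong, or when their selector does not induce the proposal passed to BV.

Draw $Y\sim p$ of length $L+1$ and fix $M>0$. For $t=0,\dots,L$, put

$$c_t:=\frac{Kq(Y_{1:t})\,\rho_{Y_{1:t}}(Y_{t+1})}{p(Y_{1:t+1})}.\tag{4}$$

Plant $Y_{1:t}$ an independent $\mathrm{Poisson}(Mc_t)$ number of times. Let $N_M$ be the total number of exits.

**Theorem 4 (Exact Poisson Law).** *For every verifier with exposed corrections,*

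$$N_M\mid Y\ \sim\ \mathrm{Poisson}\big(M\,P(Y)/p(Y)\big),$$

*and the expected number of calls is at most $MK(L+1)$. For any fixed $M$, the verifier is lossless if and only if $N_M\sim\mathrm{Poisson}(M)$.*

The proof is in Appendix B.2. The null law does not depend on the models, the selector or the verification rule. Tests based on it therefore have exact finite-sample significance levels.

**Corollary 5 (Vocabulary-Free Audit).** *With exposed corrections, $O(KL/\varepsilon^2)$ calls suffice for an audit. Moreover, $O(KL\varepsilon^{-2}\log^2(1/\varepsilon))$ calls suffice to estimate the bias within $\pm\varepsilon$ with probability at least $2/3$.*

The proof is in Appendix B.3. It combines Theorem 4 with the likelihood-ratio estimator of Canonne & Rubinfeld (2014) and multilevel Monte Carlo (Giles, 2008).

## 6 BLACK-BOX AUDITING: HOW MANY CALLS ARE NEEDED?

In general, the correction may depend on the rejected suffix and on the other paths. Then $\rho_s$ is an average over inputs, and the auditor can only sample from it.

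### 6.1 TESTING CORRECTIONS AGAINST WHAT IS OWED

Proposition 2 asks us to compare $\rho_s$ with $\sigma_s$, and both are unknown. Eq. (3) lets us estimate $\sigma_s(x)$ at one token, but doing so at each of $\sqrt V$ sampled tokens would be too expensive. We use a collision statistic that needs $\sigma_s$ only at repeated tokens and at a few random ones. The number of these tokens is bounded independently of $V$.

**Algorithm 1** Black-box audit

> 1. Estimate $U$ by planting. Reject if the estimate is at least $\varepsilon/4$.
> 2. For each $j\ge0$ with $\delta_j:=2^j\varepsilon/4\le1$, make $5\cdot2^j$ natural calls.
> 3. At each resulting exit $s$, test $\rho_s=\sigma_s$ against $\|\rho_s-\sigma_s\|_1\ge\delta_j$. Use a majority of $O(j+1)$ runs of the collision test in Lemma 9.
> 4. Accept if none of these tests rejects.

**Theorem 6 (Black-Box Audit).** *Algorithm 1 gives*

$$\mathsf Q=O\big(KL\sqrt V/\varepsilon^2+(KL)^5/\varepsilon^{10}\big).\tag{5}$$

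*A second audit gives*

$$\mathsf Q=O\big(KL\sqrt V\,\varepsilon^{-2}\log^2(L/\varepsilon)\big).\tag{6}$$

The proofs are in Appendices C.1–C.3. Eq. (5) has no logarithmic loss, while Eq. (6) has no additive term. Neither needs bounded likelihood ratios or full support.

### 6.2 A MATCHING LOWER BOUND

Algorithm 1 uses each planting to examine one of the $KL$ draft positions. Reusing many prefixes at once would produce far more collisions. The next theorem shows that this cannot help in the worst case.

**Theorem 7 (Optimal Audit Cost).** *There is an absolute constant $C$ such that, for $K\ge1$, $L\ge2$ and $V\ge C(KL/\varepsilon)^{16}$,*

$$\mathsf Q(K,L,V,\varepsilon)=\Theta\big(KL\sqrt V/\varepsilon^2\big).$$

The proof is in Appendix C.4. The hard verifiers run tokenwise verification on a uniformly chosen path, and use unretained draft tokens as a seed for the correction. If two calls share possible seeds, their corrections collide often even when the verifier is lossless. These collisions mask the bias. The key fact is that any two inputs share at most one prefix at which the bias is unmasked.

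## 7 CONCLUSION

Losslessness can take exponentially many runs to check from logs, but polynomially many suffice with chosen drafts. Planting measures the retained mass of any verifier. It gives an optimal black-box audit for large vocabularies, and a vocabulary-free estimate of the bias when corrections are exposed.

**Limitations and Scope.** We report no experiments. The vocabulary threshold in Theorem 7 is far above practical sizes, so Eq. (6) and Corollary 5 are the relevant bounds for deployed models. We do not prove their dependence on $K$ and $L$ optimal there. The audit covers one round at a given context, with i.i.d. drafts from $q$. It does not cover state carried between rounds, including the modified next-round target of SpecTr-GBV.

## A PROOFS FOR RETAINED FLOW

### A.1 PROOF OF PROPOSITION 1

The SMS selector orders the candidates randomly and gives each of the first $K-1$ a Bernoulli$(\alpha_X)$ gate. It returns the first candidate whose gate opens, or the last candidate if none does. When $\mathbb E_q\alpha_X=1/K$, a path with $\alpha_X=0$ is returned with probability $d_Kq(X)$, where $d_K=(1-1/K)^{K-1}\le1/2$.

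Let the verifier retain the whole selected path and append a uniform token. This is what BV does when it is given the proposal $q=p$. With $\alpha\equiv1/K$, the verifier is SMS-LP1 and is lossless. Alternatively, let $\alpha$ indicate a uniformly random set of $V^L/K$ paths. Every such verifier has bias at least $(1-1/K)(1-d_K)\ge1/4$.

In $m$ calls, the $Km$ drafts are distinct except with probability $\binom{Km}{2}/V^L$. Given distinct drafts, the gate outcomes in the two cases are samples with and without replacement from the same urn of size $V^L$. Their laws differ by at most $\binom{Km}{2}/V^L$. The logs therefore differ by at most $(Km)^2/V^L$ in total variation, and an audit requires this to be at least $1/3$. □

### A.2 PROOF OF PROPOSITION 2

The completed output reaches $s$ with $S\succeq s$ with probability $\mu(s)$. Whenever it reaches $s$ in another way, its next token is drawn from $p$. Hence

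$$P(sx)=\big(P(s)-\mu(s)\big)p(x\mid s)+\mu(sx)+\nu(sx),\tag{7}$$

or equivalently $P(sx)-P(s)p(x\mid s)=(\nu-\nu^\star)(sx)$. This gives the equivalence by induction on $|s|$. Telescoping along a full string $y$ gives

$$P(y)-p(y)=\sum_{t=0}^L(\nu-\nu^\star)(y_{1:t+1})\,p(y_{t+2:L+1}\mid y_{1:t+1}).$$

So $\operatorname{bias}(\Phi)\le\sum_s\Delta_s$, where $\Delta_s:=\frac12\sum_x|(\nu-\nu^\star)(sx)|$. Both vectors sum to $e(s)$, and therefore

$$\Delta_s=\sum_x[(\nu-\nu^\star)(sx)]_+\le e(s)+\sum_x[-\nu^\star(sx)]_+.$$

It follows that $\Delta_s\le\min\{e(s),\Delta_s\}+\sum_x[-\nu^\star(sx)]_+$. The minimum is $e(s)\xi(s)$ if $e(s)>0$, and zero otherwise. Summing over $s$ proves Eq. (2). □

## B PROOFS FOR PLANTING

Our algorithms have error at most $0.1$ and a bound on expected calls that holds for every verifier. Stopping at ten times that bound gives a worst-case guarantee with error at most $0.2$.

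### B.1 PROOF OF LEMMA 3

The planted input $\mathbf X$ has density $N_s(\mathbf X)/(Kq(s))$ with respect to $q^{\otimes K}$. For $u\succeq s$, the output $(u,x)$ is possible only when $N_s\ge1$. It is therefore returned with probability

$$\sum_{\mathbf X:N_s\ge1}q^{\otimes K}(\mathbf X)\,\frac{N_s}{Kq(s)}\,\Phi(u,x\mid\mathbf X)\,\frac1{N_s}=\frac{\nu(ux)}{Kq(s)}.$$

Summing gives $b_s$ and $\lambda_s$, and taking $u=s$ gives the law of the token. Finally, $\mathbb E[1/\lambda_S]=\sum_{s:e(s)>0}Kq(s)\le K(L+1)$. □

### B.2 PROOF OF THEOREM 4

Put $f:=P(Y)/p(Y)$. Splitting $P(Y)$ by the length of the retained prefix gives

$$f=\sum_{t=0}^L\frac{\nu(Y_{1:t+1})}{p(Y_{1:t+1})}=\sum_{t:\,q(Y_{1:t})>0}c_t\lambda_{Y_{1:t}}.$$

By Poisson thinning, the exit counts are conditionally independent Poisson variables with means $Mc_t\lambda_{Y_{1:t}}$. Their sum is $\mathrm{Poisson}(Mf)$. The cost bound follows from $\mathbb Ec_t\le K\sum_{|s|=t}q(s)\sum_x\rho_s(x)=K$.

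A lossless verifier has $f=1$. Conversely, $\mathbb EN_M=M\mathbb Ef$ and $\operatorname{Var}N_M=M\mathbb Ef+M^2\operatorname{Var}f$. If both equal $M$, then $f=1$ almost surely, so $P=p$. □

### B.3 PROOF OF COROLLARY 5

We use the following form of the work-investment argument of Levin (1985).

**Lemma 8 (Work Investment).** *Let $\omega$ be random, $\zeta(\omega)\in[0,1]$ and $\eta\in(0,1]$. Suppose that, for each $\delta\in(0,1]$, a test distinguishes $\zeta(\omega)=0$ from $\zeta(\omega)\ge\delta$ with error at most $1/3$. Let $c(\delta)$ bound the expected cost of drawing $\omega$ and running this test. Then $\zeta\equiv0$ can be distinguished from $\mathbb E\zeta\ge\eta$ with error at most $0.02$, at most $20/\eta$ draws, and expected cost*

$$O\Big(\sum\nolimits_j2^j(j+1)\,c(\delta_j)\Big),$$

*where the sum is over $j\ge0$ with $\delta_j:=2^{j-1}\eta\le1$.*

*Proof.* At level $j$, draw $5\cdot2^j$ copies of $\omega$. Test each at threshold $\delta_j$, using a majority of $O(j+1)$ runs to reduce the error to $4^{-j}/1000$. Reject if any copy is rejected. These errors sum to at most $0.01$.

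If $\mathbb E\zeta\ge\eta$, then $\eta\le\eta/2+\sum_j\delta_j\Pr(\zeta\ge\delta_j)$, so $\sum_j2^j\Pr(\zeta\ge\delta_j)\ge1$. The probability that no copy reaches its threshold is then at most $e^{-5}<0.01$. □

For $c(\delta)=\delta^{-a}$, the cost is $O(\eta^{-a})$ when $a\ge2$ is fixed, and $O(\eta^{-1}\log^2(2/\eta))$ when $a=1$.

**Testing.** Take $\zeta(Y)=[1-f]_+$, whose mean is the bias. At threshold $\delta$, use $M=12/\delta^2$ and reject if $N_M/M<1-\delta/2$. Chebyshev's inequality and stochastic monotonicity of the Poisson family bound the error by $1/3$. Lemma 8 with $\eta=\varepsilon$ gives $O(KL/\varepsilon^2)$ calls.

**Estimation.** Let $g_\ell:=[1-2^{-\ell}N_{2^\ell}]_+$ for $\ell\ge0$, and $g_{-1}:=0$. Since $\mathbb Ef\le1$, we have $\mathbb E(g_\ell-\zeta)^2\le2^{-\ell}$. Two consecutive levels computed on the same $Y$ thus satisfy $\mathbb E(g_\ell-g_{\ell-1})^2\le6\cdot2^{-\ell}$.

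Set $\ell_*=\lceil\log_2(4/\varepsilon^2)\rceil$. For each $0\le\ell\le\ell_*$, average $n_\ell=\lceil240(\ell_*+1)2^{-\ell}/\varepsilon^2\rceil$ independent copies of $g_\ell-g_{\ell-1}$, and add the averages. The result has mean $\mathbb Eg_{\ell_*}$, which is within $\varepsilon/2$ of the bias. Its variance is at most $\varepsilon^2/40$, so it is within $\varepsilon$ of the bias with probability at least $0.9$. The expected cost is $O(KL\sum_\ell n_\ell2^\ell)=O(KL\ell_*^2/\varepsilon^2)$. □

## C PROOFS FOR BLACK-BOX AUDITING

### C.1 A COLLISION TEST WITH A NOISY REFERENCE

The test below uses a $\chi^2$-type statistic, as in Acharya et al. (2015), arranged so that the reference is rarely evaluated.

**Lemma 9 (Noisy Reference).** *Let $\rho$ be a distribution on $[n]$, and let $\sigma\in\mathbb R^n$ sum to one. Suppose that a probe at $x$ returns an independent unbiased estimate of $n\sigma(x)$ with second moment at most $R^2$, where $R\ge1$. For $\delta\in(0,1]$, one can distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\delta$ with error at most $1/3$. The test uses $O(\sqrt n/\delta^2+\delta^{-4})$ samples from $\rho$ and $O(R^4/\delta^6)$ probes. These budgets hold even if the moment assumption fails.*

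*Proof.* The moment bound gives $|\sigma(x)|\le R/n$. Define $a(x)$ by averaging $\lceil10^4R^2/\delta^2\rceil$ probes, dividing by $n$, and clipping to $[0,R/n]$. Each entry is computed on first use and stored, so we may regard the whole table as drawn in advance. Clipping is a contraction and sends $\sigma$ to its positive part $\sigma_+$. By Markov's inequality, with probability at least $0.99$,

$$n\|a-\sigma_+\|_2^2\le\delta^2/100,\qquad\text{and hence}\qquad\|a-\sigma_+\|_1\le\delta/10.$$

Fix such a table. Put $w(x):=1/(a(x)+1/n)\le n$ and

$$D:=\sum w(\rho-a)^2=\sum w\rho^2-2\sum wa\rho+\sum wa^2.\tag{8}$$

**Separation.** If $\rho=\sigma$, then $D\le\delta^2/100$. If $\|\rho-\sigma\|_1\ge\delta$, then $\|\rho-\sigma_+\|_1\ge\sum[\sigma-\rho]_+\ge\delta/2$, so $d:=\|\rho-a\|_1\ge2\delta/5$. Cauchy–Schwarz gives $d^2\le D\sum(a+1/n)\le D(2+d)$. Hence $D\ge\delta^2/15$. It suffices to estimate $D$ within $\max\{D,\delta^2\}/50$ and compare the estimate with $\delta^2/30$.

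**Estimation.** The second sum in Eq. (8) is the mean under $\rho$ of $wa\in[0,1]$. The third is the uniform mean of $nwa^2\in[0,R]$. We estimate each within $\delta^2/300$, with error probability $0.01$, using $O(\delta^{-4})$ samples and $O(R^2\delta^{-4})$ table entries.

For the first sum, draw fresh samples $x_1,\dots,x_m$ and use the unbiased statistic

$$\widehat F=\binom m2^{-1}\sum_{i<j}w(x_i)\mathbf 1[x_i=x_j].$$

Eq. (8) gives $\sum w\rho^2\le D+2$. Splitting according to whether $\rho\le2a$ gives

$$\sum w^2\rho^3\le4+8\sum w^2|\rho-a|^3\le4+8\sqrt n\,D^{3/2}.$$

The variance formula for a U-statistic now yields

$$\operatorname{Var}\widehat F\le\frac4{m^2}\sum w^2\rho^2+\frac4m\sum w^2\rho^3\le\frac{4n(D+2)}{m^2}+\frac{16+32\sqrt n\,D^{3/2}}m.$$

Take $m=\lceil C_0(\sqrt n/\delta^2+\delta^{-4})\rceil$. The variance is then $O(\max\{D,\delta^2\}^2/C_0)$. For large $C_0$, the error exceeds $\max\{D,\delta^2\}/100$ with probability at most $0.01$.

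**Table entries.** Computing $\widehat F$ needs $a$ only at repeated points. If $\rho=\sigma$, their expected number is at most $\min\{m,m^2R/n\}=O(R/\delta^4)$. Reject immediately if the count exceeds $100$ times this bound. This adds at most $0.01$ to the error. In total we use $O(R^2/\delta^4)$ entries, each costing $O(R^2/\delta^2)$ probes. □

### C.2 PROOF OF EQ. (5)

By Proposition 2, bias at least $\varepsilon$ implies $U\ge\varepsilon/2$ or $\mathbb E\xi(S)\ge\varepsilon/2$. Both quantities vanish for a lossless verifier. Write $p_x=p(x\mid s)$ and $q_x=q(x\mid s)$.

**Overdraft.** There is no overdraft at depth $L$. Choose a uniform depth in $\{0,\dots,L-1\}$, draw $s\sim q$ at that depth, and draw $x$ with probability $(p_x+q_x)/2$. Eq. (3) gives

$$U=2KL\;\mathbb E\,\frac{[b_{sx}q_x-b_sp_x]_+}{p_x+q_x}.$$

The integrand lies in $[0,1]$ and is $1$-Lipschitz in each of $b_s$ and $b_{sx}$. Draw $O((KL/\varepsilon)^2)$ pairs $(s,x)$, and estimate each $b$ from $O((KL/\varepsilon)^2)$ plantings. With probability $0.99$, the resulting estimate of $U$ has error below $\varepsilon/4$. This takes $O((KL/\varepsilon)^4)$ calls.

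**Probes.** Fix an exit $s$. Following Diakonikolas & Kane (2016), split token $x$ into $k_x=1+\lfloor V(p_x+q_x)\rfloor$ copies, and divide $\rho_s(x)$ and $\sigma_s(x)$ equally among them. This preserves $\ell_1$ distance and gives $n\le3V$ points.

Independent plantings provide $I\sim\mathrm{Bernoulli}(b_s)$, $I'\sim\mathrm{Bernoulli}(b_{sx})$, and the number $W$ of plantings of $s$ up to the first exit. At a copy of $x$, use the probe

$$(n/k_x)(Ip_x-I'q_x)\,W.$$

Since $\mathbb EW=1/\lambda_s$, Eq. (3) shows that its mean is $n\sigma_s(x)/k_x$. The factor multiplying $W$ has absolute value at most $3$, and $\mathbb EW^2\le2/\lambda_s^2$. The second moment is thus at most $(5/\lambda_s)^2$. A probe or a sample from $\rho_s$ costs at most $3/\lambda_s$ calls in expectation.

**Combining the tests.** Steps 2–4 of Algorithm 1 apply Lemma 8 with $\zeta=\xi$ and $\eta=\varepsilon/2$. They draw at most $40/\varepsilon$ exits. Set $R=20000K(L+1)/\varepsilon$. By Lemma 3, Markov's inequality and a union bound, all these exits satisfy $5/\lambda_s\le R$ with probability at least $0.99$. Lemma 9 applies to every such exit, so the total error is at most $0.04$.

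The budgets in Lemma 9 hold at every exit. Averaging over $s$ with Lemma 3 gives

$$c(\delta)=O\big(KL(\sqrt V/\delta^2+R^4/\delta^6)\big).$$

Lemma 8 now gives Eq. (5). □

### C.3 PROOF OF EQ. (6)

When $\mathrm{Plant}(s)$ succeeds, the output token following $s$ has law $\pi_s(x):=(\mu(sx)+\nu(sx))/\mu(s)$. Let $H^2(u,v):=1-\sum\sqrt{uv}$ and $h_s:=H^2(\pi_s,p(\cdot\mid s))$. A lossless verifier has $h_s=0$. We claim that

$$\operatorname{bias}(\Phi)^2\le8\sum\nolimits_s\mu(s)h_s.\tag{9}$$

This is a Hellinger chain rule of a known type (cf. Jayram, 2009), which we prove directly.

Draw $Y\sim P$, and put $r_t=\sqrt{p(Y_t\mid Y_{<t})/P(Y_t\mid Y_{<t})}$. Given $Y_{<t}=s$, let $h=H^2(P(\cdot\mid s),p(\cdot\mid s))$. Then $\mathbb E(1-r_t)=h$ and $\mathbb E(1-r_t)^2\le2h$. For $0\le z\le1$, expanding the square gives

$$\mathbb E(1-zr_t)^2\le(1-z)^2+2z(1-z)h+2z^2h\le(1-z)^2+2h.$$

For $z>1$, we have $\mathbb E[1-zr_t]_+^2\le\mathbb E(1-r_t)^2\le2h$. Also, Eq. (7) and convexity of $H^2$ give $P(s)h\le\mu(s)h_s$. Iterating, the product $\Pi=\prod_tr_t$ satisfies $\mathbb E[1-\Pi]_+^2\le2\sum_s\mu(s)h_s$. Since $\operatorname{bias}(\Phi)=\mathbb E[1-\Pi^2]_+\le2\mathbb E[1-\Pi]_+$, Eq. (9) follows.

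Now make a natural call and choose $t$ uniformly in $\{0,\dots,L\}$. If $t\le|S|$, put $s=S_{1:t}$ and $\zeta=h_s$. Otherwise put $\zeta=0$ and accept this draw. Each $s$ occurs with probability $\mu(s)/(L+1)$. By Eq. (9), bias at least $\varepsilon$ gives $\mathbb E\zeta\ge\eta:=\varepsilon^2/(8(L+1))$.

Averaged over $s$, one sample from $\pi_s$ costs $\sum_{s:\mu(s)>0}\mu(s)/((L+1)b_s)\le K$ calls. By Daskalakis et al. (2018, Theorem 1), $O(\sqrt V/\delta)$ samples distinguish equality to a known distribution on $V$ points from $H^2\ge\delta$, with error at most $1/3$. Lemma 8 with $c(\delta)=O(K\sqrt V/\delta)$ gives Eq. (6). □

### C.4 PROOF OF THEOREM 7

Under the stated condition on $V$, the first term of Eq. (5) dominates. We prove the lower bound. The perturbation follows Paninski (2008), and the use of extra collisions as noise is in the spirit of closeness-testing lower bounds (Batu et al., 2013).

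**The models.** Put

$$T=L-1,\qquad\Lambda=2K^3T,\qquad G=\lfloor(V-1)/(2\Lambda)\rfloor,\qquad n=G\Lambda.$$

For large $C$, we have $n\ge V/3$ and $G\ge1/\varepsilon$. Choose $\gamma\in[4\varepsilon,8\varepsilon]$ with $\gamma G$ an integer. Take disjoint token sets $\mathcal D$, of size $n+1$, and $\mathcal C=[G]\times[\Lambda]$.

The draft is uniform on $\mathcal D^L$. The target chooses $t$ uniformly in $[T]$, emits $t$ uniform tokens from $\mathcal D$, and then emits uniform tokens from $\mathcal C$.

**The verifiers.** A *node* of an input is a pair $(i,t)\in[K]\times[T]$, with prefix $s=X^{(i)}_{1:t}$. It is *regular* if the whole input uses tokens from $\mathcal D$ and the $K+1$ tokens

$$X^{(1)}_1,\ \dots,\ X^{(K)}_1,\ X^{(i)}_{t+1}$$

are distinct. Its *keys* are the $K$ tokens in this list other than $s_1$. Different regular nodes of one input have different prefixes.

Each *cell* $(s,g)$, with $g\in[G]$, has a table $h_{s,g}:\mathcal D\setminus\{s_1\}\to[\Lambda]$. The verifier chooses a node and $g$ uniformly, retains the node's prefix $s$, and outputs the token $(g,y)$. At a regular node, $y=h_{s,g}(c)$ for a uniformly chosen key $c$. At any other node, $y$ is uniform.

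The tables are drawn independently before the audit, in one of two worlds.

- In world $0$, each table is uniform among those taking every value exactly $G$ times.
- In world $1$, each table is uniform among those taking some half of the values $(1+\gamma)G$ times each and the other half $(1-\gamma)G$ times each.

Consider a natural call, and condition on the chosen node and its prefix. The node is regular with probability $\theta=\prod_{j=1}^K(1-j/(n+1))\ge1/2$. Given regularity, the chosen key is uniform on $\mathcal D\setminus\{s_1\}$. Every verifier in world $0$ is therefore exactly lossless. Every verifier in world $1$ has bias $\theta\gamma/2\ge\varepsilon$.

**Lemma 10 (One Unmasked Prefix).** *For any two inputs, at most one prefix belongs to a regular node of both and has disjoint key sets in the two.*

*Proof.* Suppose that $s\ne s'$ both qualify. If $s_1\ne s'_1$, then $s'_1$ is a key of $s$ in both inputs. If $s_1=s'_1$, the two prefixes lie on the same path in each input, because first tokens are distinct. Say $s$ is the shorter. Then $s'_{|s|+1}$ is a key of $s$ in both inputs. Either case contradicts disjointness. □

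**Information in one cell.** Set $k=\lfloor\sqrt n/(50\gamma^2)\rfloor$ and $m=KTk$. Consider an auditor making $m$ calls. We fix its random seed and also reveal the node chosen in each call. A call that chooses a regular node *hits* the cell $(s,g)$.

Given the transcript, the tables remain independent, and the law of each depends only on its own hits. Both priors are invariant under permutations of the values and of the keys. On the first hit of a cell, $y$ is therefore uniform in both worlds.

On the second hit, let $\mathcal K$ and $\mathcal K'$ be the two key sets, and put $w=|\mathcal K\cap\mathcal K'|/K^2$. In world $b$, the new value repeats the old one with probability $a_b=w+(1-w)\kappa_b$, and is otherwise uniform on the remaining values. Here $\kappa_b$ is the probability that two distinct keys have the same value:

$$\kappa_0=\frac{G-1}{n-1}\in\Big[\frac1{2\Lambda},\frac12\Big],\qquad\kappa_1-\kappa_0=\frac{\gamma^2G}{n-1}\le\frac{2\gamma^2}\Lambda.$$

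If $w=1$, the two laws agree. Otherwise the KL divergence of world $1$ from world $0$ on this hit is at most

$$\frac{(a_1-a_0)^2}{a_0(1-a_0)}\le\frac{8\gamma^4}{\Lambda^2a_0}\le
\begin{cases}16\gamma^4/\Lambda,&\mathcal K\cap\mathcal K'=\varnothing,\\[2pt]4\gamma^4/(KT\Lambda),&\text{otherwise.}\end{cases}\tag{10}$$

The second case uses $a_0\ge1/K^2$ and $\Lambda=2K^3T$.

**Controlling adaptivity.** A past hit is *unmasked for* an input $\mathbf X$ if its prefix belongs to a regular node of $\mathbf X$ and the two key sets are disjoint. We impose two load conditions.

1. Each prefix has at most $2k$ hits.
2. For every input $\mathbf X$, at most $2k$ past hits are unmasked for $\mathbf X$.

Whatever the auditor submits, a call increases any one of these counts with conditional probability at most $1/(KT)$. For the second kind of count, this is Lemma 10. Each count is thus dominated by $\mathrm{Binomial}(m,1/(KT))$. A Chernoff bound and a union bound show that some condition fails with probability at most $2V^{KL}e^{-k/3}$, in either world.

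Halt the experiment as soon as a load condition fails. Also halt when a cell is chosen for its third hit, before revealing $y$. Until the halt, each call makes a second hit with probability at most $2k/G$. The expected number of twice-hit cells is therefore at most $2mk/G$. A call hits any given cell with probability at most $1/(KTG)$. So the probability of halting on a third hit is at most

$$m\cdot\frac{2mk/G}{KTG}=\frac{2KTk^3}{G^2}\le\frac{8K^7T^3}{\sqrt n\,\gamma^6}.$$

We have $k=\Omega(\sqrt V)$ and $V\ge C(KL/\varepsilon)^{16}$. For large $C$, the total halting probability is at most $0.02$ in each world.

**Total information.** Condition on any unhalted history, which determines the next input. The chosen node and $g$ have the same law in both worlds, so only second hits contribute divergence. By the second load condition, a second hit with disjoint keys has probability at most $2k/(KTG)$. By the first, any second hit has probability at most $2k/G$. Eq. (10) bounds the divergence of this call by

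$$\frac{2k}{KTG}\cdot\frac{16\gamma^4}\Lambda+\frac{2k}G\cdot\frac{4\gamma^4}{KT\Lambda}=\frac{40k\gamma^4}{KTn}.$$

By the chain rule, the halted transcripts have divergence at most $40k^2\gamma^4/n\le0.016$. Pinsker's inequality bounds their total variation distance by $0.09$. The full transcripts differ by at most $0.09+2(0.02)<1/3$. Hence no auditor with $m$ calls succeeds, and

$$\mathsf Q>KTk=\Omega\big(KL\sqrt V/\varepsilon^2\big).\qquad\square$$
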